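# Robust Bundle Adjustment for Any Number of Views: An Approximation Scheme for Complete Tracks and Bounded Depth Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must a global guarantee for robust reconstruction cost time exponential in the number of views? Suppose that $n$ points are measured in each of $m$ perspective images, with arbitrary noise and outliers. We give a deterministic algorithm that comes within a factor $1+\delta$, and an exponentially small additive term, of the least reprojection cost among reconstructions with a given field of view and depth ratio $\Delta$. Its output may exceed the image radius by a factor $1+\delta$ and need not obey the depth bound. The algorithm handles least squares, the truncated $L_2$-norm and several other robust losses. It is polynomial in both $m$ and $n$ when $\delta$, $\Delta$, the field of view and the error threshold are fixed. For calibrated cameras, with $\delta$ and the field of view fixed, it is quasi-polynomial for every threshold and every polynomially bounded $\Delta$.

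A second, randomized algorithm needs no assumption on depths or missing data. For fixed $\delta$, it maximizes the number of inliers up to an expected error of $\delta mn$ by solving $O(m+n)$ subproblems of constant size.

## 1 Introduction

Enqvist, Ask, Kahl and Åström [1] showed that, under regularity conditions, a model with $d$ parameters can be fitted optimally to $n$ measurements in time $O(n^{d+1})$, whatever the rate of outliers. This makes triangulation and two-view estimation tractable. It says little about the task that these problems serve, which is to recover all cameras and all points together. There $d$ grows with the number of views, and the closing discussion of [1] identifies large $d$ as the main obstacle. For general models the obstacle is real, since inlier maximization is NP-hard and W[1]-hard in $d$ [2].

We show that structure and motion behaves like a low-dimensional problem once a small error is accepted. Assume that every point is measured in every image. We construct a list of families of reconstructions, each with few parameters, such that one family contains a nearly optimal solution. Each family can then be searched exhaustively, in the spirit of [1].

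The result is a $(1+\delta)$-approximation, up to an exponentially small additive term. For least squares, the exponent of its running time is polynomial in $1/\delta$ and in

- $\log\Delta$, for calibrated cameras with a fixed field of view;
- $\Delta$, for uncalibrated cameras.

Here $\Delta$ bounds the ratio between the largest and the smallest depth in each image, for the reconstructions that we compete against. For the truncated $L_2$-norm, the exponent is also polynomial in the logarithm of the image size measured in error thresholds, or in $\log mn$ if that is smaller. Nothing is assumed about the noise, the outliers or general position.

With missing data or unbounded depths we obtain an additive guarantee, which also covers inlier counting. All results concern worst-case complexity, and the exponents and constants are far too large for practical use.

### 1.1 Related Work

Bundle adjustment is normally solved by local iteration [3]; see [4] for a recent survey of global methods. Global solutions are known for affine least squares [5], for the $L_\infty$-norm with known rotations [6], and for robust fitting in fixed dimension [1, 7]. With missing data the problem is NP-hard [8]. We know of no earlier approximation scheme for perspective reprojection error when both $m$ and $n$ are unbounded, even for least squares with complete tracks.

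The closest results concern approximation by a matrix of fixed rank $r$, which corresponds to affine cameras. Entrywise $L_p$-norms are treated in [9] for $0<p<2$ and in [11] for larger exponents. In [10], the number of entries that are not matched exactly is approximated within $1+\delta$ in time $n^{2^{\mathrm{poly}(r/\delta)}}$, and improving this bound is posed as the main open question. A related approach to exact distance constraints is taken in [12]. These works use linear predictions or exact equalities, whereas we need both perspective division and a noise-tolerant truncated loss. For fixed $r$, our theorem also reduces the exponent in [10] to a polynomial in $1/\delta$.

Several ingredients are borrowed. Guessing a solution on a sample and extending it by best responses is the standard approach to dense constraint problems [13, 14]. Keeping the guess as unknowns in a polynomial system appears in [10, 12, 15]. Sensitivity sampling is due to [16], and it is applied to regression with robust losses in [18]. The peeling argument in Lemma 1(a) is from [17], and the exchange procedure in Lemma 1(b) adapts the barycentric spanners of [19]. Our contributions are the sensitivity bounds for perspective projection, the analysis that lets one sample serve all points under a non-convex loss, and the resulting reduction to low dimension.

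## 2 Problem Formulation

A *model* consists of an integer $k$, a set of cameras $\mathcal C\subseteq\mathbb R^{3\times k}$ and a set of points $\mathcal P\subseteq\mathbb R^k$. Both sets are non-empty and semi-algebraic. Throughout, semi-algebraic sets and functions are defined by polynomials with rational coefficients.

A *reconstruction* is a choice of $P_1,\dots,P_m\in\mathcal C$ and $X_1,\dots,X_n\in\mathcal P$. For $y\in\mathbb R^3$, write $\bar y=(y_1,y_2)$ and $\pi(y)=\bar y/y_3$. The *depth* of point $j$ in camera $i$ is $\lambda_{ij}=(P_iX_j)_3$. Given measurements $x_{ij}\in\mathbb R^2$, a threshold $\epsilon>0$ and a loss function $\ell$, the *cost* of a reconstruction is

$$\sum_{i=1}^m\sum_{j=1}^n \ell\big(\|\pi(P_iX_j)-x_{ij}\|/\epsilon\big). \tag{1}$$

*Example 1 (Calibrated cameras).* Here $k=4$, the cameras are $R[I\mid -c]$ with $R\in SO(3)$, and the points have last coordinate 1.

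*Example 2 (Uncalibrated cameras and stitching).* For projective reconstruction, $\mathcal C$ is the set of $3\times4$ matrices of rank three and $\mathcal P=\mathbb R^4\setminus\{0\}$. For stitching, $k=3$, $\mathcal C=SO(3)$ and $\mathcal P$ is the unit sphere.

*Example 3 (Affine cameras).* The last row of each camera is $(0,\dots,0,1)$ and the last coordinate of each point is 1. All depths equal 1.

**Definition 1.** *Let $0<W\le\infty$. A reconstruction is $W$-visible if $\lambda_{ij}>0$ and $\|\pi(P_iX_j)\|\le W$ for all $i,j$. It has $N$ layers if there are numbers $\beta_j>0$ and a partition of the points into at most $N$ sets such that*

$$\beta_j\lambda_{ij}\le 2\beta_{j'}\lambda_{ij'}$$

*for every camera $i$ and all $j,j'$ in the same set.*

Let $\mathrm{OPT}(W,N)$ be the infimum of (1) over $W$-visible reconstructions with $N$ layers. The layers are not given to the algorithm. Sections 5 and 7 bound their number in terms of depth ratios.

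## 3 Main Result

We will show that all points can be triangulated from one small weighted set of cameras at little extra total cost. In the same way, all cameras can be computed from one small weighted set of points. The parameters describing these two sets then become the only unknowns.

### 3.1 Main Theorem

**Condition 1.** *The loss $\ell:[0,\infty)\to[0,\infty)$ is semi-algebraic and non-decreasing, with $\ell(0)=0$. For some $p\in[0,2]$, the ratio $\ell(t)/t^p$ is non-increasing on $(0,\infty)$ and tends to 1 as $t\to0$.*

This holds for the *power losses* $t^p$ with rational $p\in[0,2]$, where $t^0$ is read as the indicator of $t>0$. It also holds for the truncated $L_2$-norm $\min(t^2,1)$ and, after normalization, for the Tukey, Geman–McClure and Huber losses.

Logarithms are to base 2, and implicit constants depend only on the model and the loss unless stated otherwise. Put $\Lambda=1$ for a power loss, and otherwise

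$$\Lambda=\min\{\log(2+W/\epsilon),\ \log mn\}.$$

**Theorem 1.** *Fix a model and a loss satisfying Condition 1. The input consists of rational measurements $x_{ij}$ for all $i\le m$ and $j\le n$, where $m,n\ge2$, rationals $\epsilon>0$ and $\delta\in(0,1/2]$, a rational or infinite $W>0$, and positive integers $N$ and $b$. Let $L$ be its bit length, and assume that a $W$-visible reconstruction exists. Then a $(1+\delta)W$-visible reconstruction, with real algebraic coordinates and cost at most*

$$\max\{(1+\delta)\,\mathrm{OPT}(W,N),\ 2^{-b}\},$$

*can be computed deterministically in time*

$$(mn)^{(N\Lambda/\delta)^{O(1)}}\,(L+b)^{O(1)}.$$

The proof is completed in Section 4. We set $\zeta=\delta/100$.

Condition 1 gives

$$\ell(t)\le t^p\qquad\text{and}\qquad \ell(\lambda t)\le\lambda^p\ell(t)\quad\text{for }\lambda\ge1. \tag{2}$$

Moreover, $\sqrt{\ell(t)}/t$ is non-increasing, so $\sqrt\ell$ is subadditive. Hence

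$$D(x,x')=\sqrt{\ell(\|x-x'\|/\epsilon)}$$

is a metric on $\mathbb R^2$, and (1) is a sum of squared distances. By the Cauchy–Schwarz inequality,

$$\ell(\|x_1+\dots+x_t\|)\le t\sum_{l=1}^t\ell(\|x_l\|). \tag{3}$$

We also use that every finite family of vectors contains a basis of its span in which all members have coordinates in $[-1,1]$. By Cramer's rule, a basis of maximal volume has this property.

The first lemma limits how much individual terms can dominate a sum of linear residuals.

**Lemma 1.** *Let $A_1,\dots,A_M:\mathbb R^\nu\to\mathbb R^2$ be linear and let $Z\subseteq\mathbb R^\nu$. Put $c_i(z)=\ell(\|A_iz\|)$ and $c(z)=\sum_ic_i(z)$. Let $\sigma_i\ge0$ be the least number with $c_i(z)\le\sigma_ic(z)$ for all $z\in Z$. Then $\sum_i\sigma_i$ is at most*

*(a) $4\nu^2(1+\ln M)$ in all cases;*

*(b) $4\nu^2(1+p^{-1}\log\kappa)$, if $p>0$, $\kappa\ge1$ and $\|A_iz\|^p\le\kappa\, c_i(z)$ for all $i$ and all $z\in Z$;*

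*(c) $\nu$, if $p=0$.*

*Proof.* Each $\sigma_i$ is a supremum, so it suffices to treat finite sets $Z$ on which $c>0$.

(a) Discard the zero maps. Remove a maximal-volume basis from the family $(A_i)$, then one from the remaining maps, and so on. Each batch has at most $2\nu$ members. A map $A_i$ in batch $t$ is a combination, with coefficients in $[-1,1]$, of the maps in any one of the batches $1,\dots,t$. Applying (3) to each of these batches and adding gives $t\,c_i(z)\le2\nu\, c(z)$. Thus batch $t$ contributes at most $4\nu^2/t$ to $\sum_i\sigma_i$.

(b) Let $H(z)=\sum_i\|A_iz\|^p$. After factoring out the common kernel of the $A_i$, the set $\{H\le1\}$ is a compact neighbourhood of the origin. Choose a basis of maximal volume in this set, and normalize its volume to 1. Any $\nu$ vectors with $H\le\kappa$ then span volume at most $\kappa^{\nu/p}$.

Go through $Z$ in order of increasing $c(z)$. Express $y=z/c(z)^{1/p}$ in the current basis. If some coefficient exceeds 2 in absolute value, replace the corresponding basis vector by $y$. An exchange more than doubles the volume, and $H(y)\le\kappa$. So there are at most $(\nu/p)\log\kappa$ exchanges.

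Attach numbers $\mu_i(e)$ to each vector $e$ that ever belongs to the basis. For an initial vector, let $\mu_i(e)=\|A_ie\|^p$. For $e=z'/c(z')^{1/p}$, let $\mu_i(e)=c_i(z')/c(z')$. In both cases $\sum_i\mu_i(e)\le1$.

Just after $z$ has been processed, $y$ has coefficients in $[-2,2]$, and every current basis vector $e$ satisfies

$$c_i\big(2c(z)^{1/p}e\big)\le4\,c(z)\,\mu_i(e).$$

For an initial vector, this follows from the first part of (2). For the others it follows from the second part, because $c(z')\le c(z)$. Now (3) gives $\sigma_i\le4\nu\sum_e\mu_i(e)$, where the sum has at most $\nu+(\nu/p)\log\kappa$ terms. Summing over $i$ proves the bound.

(c) Go through $Z$ in the same order, keeping each vector that is independent of those already kept. If $A_iz\ne0$, then $A_iz'\ne0$ for some kept $z'$ with $c(z')\le c(z)$. Hence $\sigma_i\le\sum_{z'}c_i(z')/c(z')$, and at most $\nu$ vectors are kept. $\square$

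To treat points and cameras together, we introduce a *frame*. It consists of

- a set $V_0\subseteq\mathbb R^{k'}$ and linear maps $L_1,\dots,L_M:\mathbb R^{k'}\to\mathbb R^3$, with $k'\le3k$ and $M\le mn$;
- a partition of the indices $1,\dots,M$ into at most $N$ *groups*;
- positive numbers $\alpha_{ia}$, where $a$ ranges over at most $N$ *types*.

Write $\pi_i(v)=\pi(L_iv)$. With the convention $1/\infty=0$, define for $0\le\gamma\le1/2$ the frustum

$$F_\gamma=\{y\in\mathbb R^3:\ 1-\gamma\le y_3\le2+\gamma,\ \ \|\bar y\|/W\le y_3+\gamma\}.$$

Every $y\in F_\gamma$ satisfies $\|\pi(y)\|\le(1+2\gamma)W$. Let $V(\gamma)$ be the set of $v\in V_0$ for which there is a type $a$ with the following property:

$$\text{for each group } g \text{ there is }\beta>0\text{ such that }\ \beta\alpha_{ia}L_iv\in F_\gamma\ \text{ for all } i\in g. \tag{4}$$

**Lemma 2.** *The following hold in every frame.*

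*(a) There are $\sigma_i>0$, whose sum $T$ satisfies $1\le T=O(N^3\Lambda)$, such that for all $v,v'\in V(1/2)$,*

$$D(\pi_i(v),\pi_i(v'))^2\le\sigma_i\sum_{l=1}^M D(\pi_l(v),\pi_l(v'))^2. \tag{5}$$

*(b) Let $\gamma+\zeta\le1/2$. For each type $a$ and group $g$, one can choose $O(\zeta^{-9k})$ indices in $g$, called guards, with this property: if $V'$ is defined like $V(\gamma)$, but with (4) imposed only on the guards, then $V(\gamma)\subseteq V'\subseteq V(\gamma+\zeta)$.*

*Proof.* (a) Fix a group $g$ and types $a,a'$. Let $v,v'$ satisfy (4) for these types, with scalars $\beta,\beta'$ for the group $g$. For $i\in g$, put $y=\beta\alpha_{ia}L_iv$ and $y'=\beta'\alpha_{ia'}L_iv'$. Then

$$\pi_i(v)-\pi_i(v')=\frac{y_3'\,\bar y-y_3\,\bar y'}{y_3y_3'}.$$

The numerator equals $A_i(\beta v\otimes\beta'v')$, where the linear map $A_i$ depends only on $i$, $a$ and $a'$. The denominator lies in $[1/4,25/4]$. For $z=\frac{4}{25\epsilon}\,\beta v\otimes\beta'v'$ we therefore have

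$$\|A_iz\|\le\|\pi_i(v)-\pi_i(v')\|/\epsilon\le25\|A_iz\|.$$

By (2), $D(\pi_i(v),\pi_i(v'))^2$ lies between $\ell(\|A_iz\|)$ and $625\,\ell(\|A_iz\|)$.

Apply Lemma 1 to the maps $A_i$, $i\in g$, and the set of all such $z$. For a power loss, use part (b) with $\kappa=1$, or part (c). Any other loss has $p>0$. Since $\|A_iz\|\le4W/\epsilon$, part (b) applies for finite $W$ with $\kappa=\max(1,4W/\epsilon)^p/\ell(1)$, and part (a) always applies. In all cases the resulting numbers have sum $O(\Lambda)$.

Multiply these numbers by 625, add them over the pairs $(a,a')$, and add $1/M$ to each. Doing this for every group gives the $\sigma_i$.

(b) Use the seminorm $|y|=|y_3|+\|\bar y\|/W$. If $y\in F_\gamma$, then $|y|\le6$, and $|y'-y|\le\zeta$ implies $y'\in F_{\gamma+\zeta}$.

Express the maps $\alpha_{ia}L_i$, $i\in g$, in a maximal-volume basis, which has at most $9k$ members. Divide the cube of coefficients into cells of side at most $\zeta/(54k)$. Take as guards the basis and one index from each occupied cell.

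Suppose that $\beta\alpha_{ia}L_iv\in F_\gamma$ for all guards. For any other $i\in g$, this vector differs from that of the guard in its cell by at most $9k\cdot\frac{\zeta}{54k}\cdot6=\zeta$ in the seminorm. It therefore lies in $F_{\gamma+\zeta}$. $\square$

The next lemma is the central step. The sample is too small to be accurate for every point, and a single failure could cost much more than the optimum. We therefore bound the *expected* excess cost.

We use a standard inequality [20, Theorems 2.6.7 and 2.14.1]. Let $\mathcal G$ be a class of functions on a finite probability space, with $|g|\le G$ for all $g\in\mathcal G$, whose subgraphs have VC dimension at most $h$, where $h\ge1$. For independent draws $i_1,\dots,i_s$,

$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1s\sum_{t=1}^s g(i_t)-\mathbb Eg\Big|\le C_0\sqrt{h/s}\,\big(\mathbb EG^2\big)^{1/2}, \tag{6}$$

where $C_0$ is an absolute constant. A fixed semi-algebraic family has finite VC dimension [21].

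**Lemma 3.** *There is an integer $s=O((N^3\Lambda)^4/\zeta^2)$ such that the following holds in every frame. Let $v_1,\dots,v_{n'}\in V(1/2)$, $x_{ij}\in\mathbb R^2$ and $\tau>0$ satisfy*

$$\sum_jf_j(v_j)\le\tau,\qquad\text{where}\quad f_j(v)=\sum_{i=1}^M D(\pi_i(v),x_{ij})^2.$$

*Then there are indices $i_1,\dots,i_s$ and weights $w_1,\dots,w_s>0$, defining*

$$\hat f_j(v)=\sum_{t=1}^s w_tD(\pi_{i_t}(v),x_{i_tj})^2,$$

*such that any $\hat v_1,\dots,\hat v_{n'}\in V(1/2)$ with $\hat f_j(\hat v_j)\le\hat f_j(v_j)+\zeta\tau/n'$ for all $j$ satisfy*

$$\sum_jf_j(\hat v_j)\le(1+12\zeta)\tau.$$

*Proof.* Draw the indices independently with probabilities $q_i=\sigma_i/T$, and put $w_t=1/(sq_{i_t})$. We take $s\ge CT^4/\zeta^2$ for a large constant $C$. Each function class below comes from a semi-algebraic family depending only on $k$ and $\ell$, evaluated at $(L_i,x_{ij},q_i)$. So (6) applies with $h=O(1)$.

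*An event common to all $j$.* Let $\mathcal E$ be the event that, for all $v,v'\in V(1/2)$,

$$\sum_tw_tD(\pi_{i_t}(v),\pi_{i_t}(v'))^2\ge\frac12\sum_iD(\pi_i(v),\pi_i(v'))^2.$$

When the right-hand side is positive, the function

$$i\mapsto\frac{D(\pi_i(v),\pi_i(v'))^2}{q_i\sum_lD(\pi_l(v),\pi_l(v'))^2}$$

has mean 1 and is at most $T$, by (5). Hence (6) and Markov's inequality give $\Pr(\mathcal E)\ge1/2$.

*The excess for one $j$.* Fix $j$, and put $S=(f_j(v_j)+\tau/n')^{1/2}$. Let $Y_j\ge0$ be the supremum of $f_j(v)-f_j(v_j)$ over all $v\in V(1/2)$ with

$$\hat f_j(v)\le\hat f_j(v_j)+\zeta S^2. \tag{7}$$

We claim that $\mathbb E[Y_j\mathbf 1_{\mathcal E}]\le3\zeta S^2$. Define

$$e_i=D(\pi_i(v_j),x_{ij}),\qquad u_i=D(\pi_i(v),\pi_i(v_j)),\qquad R=\Big(\sum_iu_i^2\Big)^{1/2},$$

and $g_i=D(\pi_i(v),x_{ij})^2-e_i^2$. Here $u_i$, $R$ and $g_i$ depend on $v$. The triangle inequality and (5) give

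$$u_i^2-2u_ie_i\le g_i\le u_i^2+2u_ie_i,\qquad u_i\le\sqrt{\sigma_i}\,R. \tag{8}$$

Let $\xi_i=\sqrt{\sigma_i}\,e_i/q_i$ and $B=\frac1s\sum_t\xi_{i_t}$. Neither depends on $v$. Since $\sum_iq_i\xi_i^2=T\sum_ie_i^2\le TS^2$, we have

$$\mathbb EB\le\sqrt T\,S,\qquad \operatorname{Var}B\le TS^2/s.$$

On $\mathcal E$, any $v$ satisfying (7) obeys

$$S^2\ge\sum_tw_tg_{i_t}\ge\tfrac12R^2-2RB,$$

and hence $R\le4B+2S$. There are two cases.

If $B\le2\sqrt T\,S$, then $R\le R_0:=10\sqrt T\,S$. The excess $\sum_ig_i$ is then at most $\zeta S^2+U$, where

$$U=\sup_{v:\,R\le R_0}\Big|\sum_ig_i-\sum_tw_tg_{i_t}\Big|.$$

By (8), the functions $i\mapsto g_i/q_i$ in this supremum are bounded in absolute value by $TR_0^2+2R_0\xi_i$. This bound has root mean square at most $120T^2S^2$. So (6) gives $\mathbb EU\le\zeta S^2$.

If $B>2\sqrt T\,S$, then $2S<B$, $R\le5B$ and $B\le2(B-\mathbb EB)$. By (8) and the Cauchy–Schwarz inequality,

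$$\sum_ig_i\le R^2+2RS\le30B^2\le120(B-\mathbb EB)^2.$$

The last expression has expectation at most $120TS^2/s\le\zeta S^2$.

Thus $Y_j\le\zeta S^2+U+120(B-\mathbb EB)^2$ on $\mathcal E$, which proves the claim.

*Summing over $j$.* The values of $S^2$ add up to at most $2\tau$, so $\mathbb E[\mathbf 1_{\mathcal E}\sum_jY_j]\le6\zeta\tau$. As $\Pr(\mathcal E)\ge1/2$, some outcome has $\sum_jY_j\le12\zeta\tau$. Each $\hat v_j$ in the statement satisfies (7), and the lemma follows. $\square$

### 3.2 An Algorithm

The maps and weights supplied by Lemmas 2 and 3 depend on an unknown solution, so we treat them as variables. A *seed* consists of

- $s$ linear maps $Q_t:\mathbb R^{k'}\to\mathbb R^3$ and $s$ weights $w_t\ge0$;
- an array of linear maps $G_{agl}:\mathbb R^{k'}\to\mathbb R^3$, where $a,g\le N$ and $l$ runs up to the guard bound in Lemma 2(b).

Given a seed, a set $V_0$, a slack $\gamma$ and image points $x_1,\dots,x_s$, consider the subproblem

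$$\begin{aligned}\min_{v\in V_0}\quad&\sum_tw_tD(\pi(Q_tv),x_t)^2\\ \text{s.t.}\quad&(Q_tv)_3>0\ \text{ for all }t,\\ &\exists a\ \forall g\ \exists\beta>0\ \forall l:\ \beta G_{agl}v\in F_\gamma.\end{aligned} \tag{9}$$

Fix a target cost $\tau>0$. The *estimate* is the canonical element, defined in Section 4, of the set of feasible points whose value is within $\zeta\tau/(mn)$ of the infimum. If (9) is infeasible, the estimate is the canonical element of $V_0$.

Let $\theta$ be a pair of seeds, the first with $k'=k$ and the second with $k'=3k$. It has

$$d=(N\Lambda/\delta)^{O(1)}$$

real coordinates. For index lists $I=(i_1,\dots,i_s)$ and $J=(j_1,\dots,j_s)$, define a reconstruction as follows.

- $X_j(\theta)$ is the estimate for the first seed, with $V_0=\mathcal P$, $\gamma=0$ and image points $x_{i_1j},\dots,x_{i_sj}$.
- $P_i(\theta)$ is the estimate for the second seed, with $V_0=\mathcal C$, $\gamma=\zeta$ and image points $x_{ij_1},\dots,x_{ij_s}$.

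**Lemma 4.** *If $\tau>\mathrm{OPT}(W,N)$, then for some $I$, $J$ and $\theta$ this reconstruction is $(1+\delta)W$-visible and has cost at most $(1+12\zeta)^2\tau$.*

*Proof.* Take a $W$-visible reconstruction $(P_i^*,X_j^*)$ with $N$ layers and cost at most $\tau$. Form a frame with $V_0=\mathcal P$, $L_i=P_i^*$, a single group, and one type for each layer $a$. Put

$$\alpha_{ia}=1\big/\min_{j\in a}\beta_j\lambda_{ij}.$$

By Definition 1, every $X_j^*$ belongs to $V(0)$.

Apply Lemma 3 with $v_j=X_j^*$ to obtain $I$ and the weights, and put $Q_t=L_{i_t}$. Fill the array with the maps $\alpha_{ia}L_i$ of the guards for $\gamma=0$, repeating types, groups and guards as needed. The feasible set of (9) is then the set $V'$ of Lemma 2(b). It contains every $X_j^*$ and is contained in $V(\zeta)$. Lemma 3 therefore applies to the estimates $\hat X_j$, and $(P_i^*,\hat X_j)$ has cost at most $(1+12\zeta)\tau$.

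Since $\hat X_j\in V(\zeta)$, there are a type $a(j)$ and a number $\hat\beta_j>0$ with

$$\hat\beta_j\,\alpha_{i,a(j)}\,P_i^*\hat X_j\in F_\zeta\qquad\text{for all } i. \tag{10}$$

Form a second frame, indexed by the points, with $V_0=\mathcal C$ and $L_j(P)=P\hat X_j$. Group the points by the value of $a(j)$, and use a single type with the numbers $\hat\beta_j$. By (10), every $P_i^*$ belongs to $V(\zeta)$ in this frame, its scalar for group $a$ being $\alpha_{ia}$.

Repeat the construction with $\gamma=\zeta$ and target $(1+12\zeta)\tau$. This gives $J$, the second seed, and estimates $\hat P_i\in V(2\zeta)$ with total cost at most $(1+12\zeta)^2\tau$. Each $\hat P_i\hat X_j$ is a positive multiple of a vector in $F_{2\zeta}$, so the reconstruction is $(1+4\zeta)W$-visible. $\square$

For fixed $I$ and $J$, we now have a fitting problem with $d$ parameters and $mn$ residuals. As in [1], we make its loss piecewise constant. Round each term of (1) up to the next of the values

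$$u\,\zeta\tau/(mn),\qquad u=0,1,\dots,\lceil2mn/\zeta\rceil. \tag{11}$$

A term is set to $\infty$ if it exceeds all these values, or if its camera and point violate $(1+\delta)W$-visibility. We call the sum the *rounded cost*.

**Algorithm 1.** Search over Seeds

> Set $\tau=2^{-b-1}$ and repeat the following steps.
>
> 1. For each pair of index lists $I,J$, minimize the rounded cost over $\theta$.
> 2. If some value is at most $(1+\delta/3)\tau$, return the corresponding reconstruction.
> 3. Otherwise multiply $\tau$ by $1+\delta/3$.

## 4 Solving the Reduced Problem

The estimates need not be continuous in $\theta$, so the KKT method of [1] does not apply directly. We use two results from real algebraic geometry instead [23, Theorems 14.16 and 13.22].

*Quantifier elimination.* Consider a first-order formula over the reals of length $u$, with polynomials of bounded degree and a bounded number of quantifier blocks. An equivalent quantifier-free formula, of size and degree $2^{u^{O(1)}}$, can be computed in time $2^{u^{O(1)}}$.

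*Sign enumeration.* Consider $u$ polynomials of degree at most $e$ in $d$ variables, with integer coefficients of at most $B$ bits. A point realizing each possible sign pattern can be computed, together with the signs, in time $(ue)^{O(d)}B^{O(1)}$. Each point is represented by univariate polynomials of degree $e^{O(d)}$, with coefficients of $Be^{O(d)}$ bits.

For canonical elements we use the usual definable choice [22]. If a non-empty semi-algebraic set $A\subseteq\mathbb R$ has a least element, choose it. Otherwise let $a=\inf A$, and let $(a,a')$ be the largest interval of this form contained in $A$. Choose its midpoint if it is bounded, $a+1$ or $a'-1$ if exactly one endpoint is finite, and 0 if neither is. In $\mathbb R^{k'}$, apply this rule to the projection on the first coordinate and continue in the fibre.

*Proof (Theorem 1).* Consider the statement that the pair $(P_i(\theta),X_j(\theta))$ is $(1+\delta)W$-visible and contributes at most $t$ to (1). It is expressed by a single first-order formula, the same for all $i,j$. Its free variables are $\theta$, the $2s+1$ measurements involved, and $t,\epsilon,1/W,\zeta,\tau/(mn)$.

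This formula has length $d^{O(1)}$ and a bounded number of quantifier blocks. Indeed, the quantifiers over $a,g,l$ in (9) are finite disjunctions and conjunctions. The scalars $\beta$ and the values of $\ell$ can be gathered into one block. Near-optimality, and the canonical choice in $k'=O(1)$ coordinates, require only a bounded number of copies and further quantifiers.

Eliminate the quantifiers, and substitute the data for every pair $(i,j)$ and every value $t$ in (11). This gives $(mn)^2\,2^{d^{O(1)}}$ polynomials in $\theta$, of degree $2^{d^{O(1)}}$, whose signs determine the rounded cost. Sign enumeration finds a minimizer. To compute its cameras and points, adjoin the representation of $\theta$ to the formula for each estimate and enumerate once more. There are $(mn)^s$ pairs $I,J$. So one round of Algorithm 1 takes time $(mn)^{d^{O(1)}}$, times a polynomial in $L$ and the bit length of $\tau$.

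If $\tau>\mathrm{OPT}(W,N)$, Lemma 4 gives a solution of cost at most $(1+12\zeta)^2\tau<2\tau$. Its rounded cost is at most

$$(1+12\zeta)^2\tau+\zeta\tau\le(1+27\zeta)\tau\le(1+\delta/3)\tau,$$

so the round succeeds. If the first round succeeds, the returned cost is at most $2^{-b}$. If a later round is the first to succeed, the preceding target was at most $\mathrm{OPT}(W,N)$. The returned cost is then at most $(1+\delta/3)^2\,\mathrm{OPT}(W,N)\le(1+\delta)\,\mathrm{OPT}(W,N)$.

Finally, repeating one visible camera–point pair gives a reconstruction with one layer. Its projections are bounded by $W$ if $W$ is finite. If $W=\infty$, the pair can be chosen to depend only on the model. Hence $\mathrm{OPT}(W,N)\le2^{O(L)}$, and there are $O((L+b)/\delta)$ rounds. $\square$

## 5 Application I: Calibrated Cameras

Say that a reconstruction has *depth ratio* $\Delta$ if $\lambda_{ij}\le\Delta\lambda_{ij'}$ for all $i,j,j'$. For calibrated cameras, a bounded field of view makes the number of layers polylogarithmic in $\Delta$. The reason is that cameras facing in nearly the same direction measure nearly the same depth, up to an additive offset.

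**Lemma 5.** *In Example 1, let $W<\infty$, $\Delta\ge2$ and $K=\sqrt{1+W^2}$. Every $W$-visible reconstruction with depth ratio $\Delta$ has $O(K^6\log^3\Delta)$ layers.*

*Proof.* Regard the $X_j$ as points of $\mathbb R^3$. If camera $i$ has centre $c_i$ and unit optical axis $o_i$, then $\lambda_{ij}=o_i^T(X_j-c_i)$. Visibility gives $\|X_j-c_i\|\le K\lambda_{ij}$.

Choose $O(K^2)$ unit vectors such that every unit vector is within $1/(10K)$ of one of them. Assign each camera to such a vector $u$ close to its axis. Then $\mu_{ij}=u^T(X_j-c_i)$ satisfies

$$0.9\,\lambda_{ij}\le\mu_{ij}\le1.1\,\lambda_{ij}.$$

Among the cameras assigned to $u$, let $i_0$ maximize $u^Tc_i$. For each of these cameras, $\mu_{ij}=\mu_{i_0j}+h_i$, where $h_i\ge0$ does not depend on $j$.

The positive numbers $\mu_{i_0j}$ vary by a factor of at most $11\Delta/9$. So $O(\log\Delta)$ planes orthogonal to $u$ divide the points into slabs within which they vary by a factor of at most $3/2$. Adding $h_i$ cannot increase this factor. Within a slab, the depths in any camera assigned to $u$ therefore vary by a factor of at most $\frac32\cdot\frac{11}9<2$.

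Over all $u$ we have used $O(K^2\log\Delta)$ planes. Their arrangement has $O(K^6\log^3\Delta)$ faces, which we take as layers with $\beta_j=1$. $\square$

**Corollary 1.** *For calibrated cameras with complete tracks and finite $W$, the guarantee of Theorem 1 holds against all $W$-visible reconstructions with depth ratio $\Delta\ge2$, in time*

$$(mn)^{((1+W)\Lambda\log(\Delta)/\delta)^{O(1)}}(L+b)^{O(1)}.$$

Fix $W$ and $\delta$. The time is then polynomial for least squares when $\Delta$ is fixed, and for the truncated $L_2$-norm when $\Delta$ and $\epsilon$ are fixed. It is quasi-polynomial for every loss in Condition 1 and every $\epsilon$, provided that $\Delta\le(mn)^{O(1)}$. The same holds for semi-algebraic subfamilies of calibrated cameras, such as those performing planar motion.

## 6 Extension to Missing Data and Inlier Counting

For a truncated loss, an occluded point can be treated as an outlier.

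**Corollary 2.** *In Theorem 1, suppose that $W<\infty$, that $\ell$ is constant on $[1,\infty)$, and that $\mu$ measurements are missing and omitted from (1). Visibility and layers still refer to all pairs $(i,j)$. Within the same time bound, one can attain cost at most*

$$(1+\delta)\,\mathrm{OPT}(W,N)+\delta\mu\,\ell(1)+2^{-b}.$$

*Proof.* Replace each missing measurement by $(2W+\epsilon,0)$. This adds exactly $\mu\,\ell(1)$ to the cost of every $2W$-visible reconstruction. Now apply Theorem 1. $\square$

If an additive error is acceptable, all the geometric assumptions can be dropped. Let $\varphi(P,X,z)\in[0,1]$ be a semi-algebraic function of a camera, a point and a data vector of fixed length. For inlier counting, $z_{ij}$ holds the measurement, the threshold and a flag for missing data. We then set $\varphi=1$ when the measurement is present and either the depth is non-positive or the error exceeds $\epsilon$, and $\varphi=0$ otherwise.

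**Theorem 2.** *Fix a model, a function $\varphi$ as above, and a rational $\delta>0$. Suppose that rational data $z_{ij}$, of at most $L$ bits each, are given by random access. A randomized algorithm finds a reconstruction with*

$$\mathbb E\sum_{i,j}\varphi(P_i,X_j,z_{ij})\le\inf\sum_{i,j}\varphi(P_i,X_j,z_{ij})+\delta mn,$$

*where the infimum is over all reconstructions. It runs in time $C(m+n)(L+\log mn)^{O(1)}$, where only $C$ depends on the model, $\varphi$ and $\delta$.*

*Proof.* Let $\Phi$ be the average of the $mn$ terms, and let $\eta=\delta/10$. Fix $(P^*,X^*)$ with $\Phi(P^*,X^*)\le\inf\Phi+\eta$. In this proof, minimizing means taking the canonical element among the points within $\eta$ of the infimum.

Draw $s$ camera indices $i_t$ and $s$ point indices $j_t$, uniformly and independently. For $\theta=(Q_1,\dots,Q_s)\in\mathcal C^s$, let

$$X_j(\theta)\ \text{ minimize }\ \frac1s\sum_t\varphi(Q_t,X,z_{i_tj}),\qquad P_i(\theta)\ \text{ minimize }\ \frac1s\sum_t\varphi(P,X_{j_t}(\theta),z_{ij_t}).$$

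Choose the constant $s$ so that (6) is at most $\eta$ for both families obtained from $\varphi$, one parametrized by $X$ and one by $P$. Minimizing a sample average then exceeds the infimum of the true average by at most $3\eta$ in expectation.

Put $\theta^*=(P^*_{i_1},\dots,P^*_{i_s})$. Applying this observation to each point gives

$$\mathbb E\,\Phi(P^*,X(\theta^*))\le\Phi(P^*,X^*)+3\eta.$$

The points $X_j(\theta^*)$ do not depend on the sampled point indices. Conditioning on the camera indices, and applying the observation to each camera, gives

$$\mathbb E\,\Phi(P(\theta^*),X(\theta^*))\le\Phi(P^*,X^*)+6\eta.$$

Now $\varphi(P_i(\theta),X_j(\theta),z_{ij})$ is a fixed semi-algebraic function of $\theta$ and of $(s+1)^2$ data vectors. The family parametrized by $\theta$ thus has VC dimension bounded independently of $m$ and $n$. Draw a fresh sample of pairs $(i,j)$, of constant size large enough to make (6) at most $\eta$, and let $\hat\theta$ minimize the sample average. Then

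$$\mathbb E\,\Phi(P(\hat\theta),X(\hat\theta))\le\Phi(P^*,X^*)+9\eta\le\inf\Phi+\delta.$$

Computing $\hat\theta$, and then each point and camera, is a semi-algebraic problem of constant size. Each of these $m+n+1$ problems is solved as in Section 4. $\square$

If a fixed fraction of the $mn$ pairs can be inliers, this gives a multiplicative approximation scheme for the number of inliers. The shifting technique [24] extends the result to long image sequences, where most pairs are missing.

**Corollary 3.** *Fix a model and rationals $\gamma,\delta\in(0,1]$. Suppose that each point is measured only within a known window of $w$ consecutive images, and that the total number of measurements is $M\ge\gamma wn$. Then the number of inliers can be maximized up to an expected error of $\delta M$ within the time bound of Theorem 2. The constant depends on $\gamma$, but not on $w$.*

*Proof.* Cut the sequence at a random offset into blocks of $B=\lceil2w/\delta\rceil\le3w/\delta$ images. Place the points whose windows are cut arbitrarily, which loses at most $\delta M/2$ inliers in expectation. The remaining problem splits over the blocks. Apply Theorem 2 to each block with accuracy $\gamma\delta^2/6$. The expected errors add up to at most $(\gamma\delta^2/6)Bn\le\delta M/2$. $\square$

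## 7 Application II: Uncalibrated Cameras and Stitching

Without calibration, the number of layers is still polynomial in the depth ratio.

**Lemma 6.** *In any model, suppose that there are positive numbers $\alpha_i,\beta_j$ with $1\le\alpha_i\beta_j\lambda_{ij}\le\Delta$ for all $i,j$. Then the reconstruction has $\lceil2k\Delta\rceil^k$ layers.*

*Proof.* Express the vectors $\beta_jX_j$ in a maximal-volume basis, and divide the cube of coefficients into cells of side at most $1/(k\Delta)$. For $j,j'$ in one cell, linearity gives

$$|\alpha_i\beta_j\lambda_{ij}-\alpha_i\beta_{j'}\lambda_{ij'}|\le k\cdot\frac1{k\Delta}\cdot\Delta=1.$$

Both terms are at least 1, so their ratio is at most 2. $\square$

The hypothesis holds for every reconstruction with positive depths and depth ratio $\Delta$. Taking $W=\infty$ in Theorem 1, we obtain a polynomial-time scheme for projective least-squares bundle adjustment with complete tracks and fixed $\Delta$. No bound on the field of view is needed.

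For stitching, $W$-visibility already places all depths in $[(1+W^2)^{-1/2},1]$. With complete tracks and a fixed field of view, Theorem 1 thus applies to any number of images with $N=O(1)$.

## 8 Application III: Robust Factorization

Affine reconstructions have one layer, so no depth assumption arises. Approximating a matrix $(M_{ij})$ by a matrix $(u_i^Tv_j)$ of fixed rank at most $r$ is the special case

$$P_i=\begin{pmatrix}u_i^T&0\\0&0\\0&1\end{pmatrix},\qquad X_j=\begin{pmatrix}v_j\\1\end{pmatrix},\qquad x_{ij}=(M_{ij},0).$$

**Corollary 4.** *For affine reconstruction with complete tracks, and for matrix approximation of fixed rank, the following can be computed. Factors polynomial in the bit length and in $b$ are omitted.*

*(a) A solution of cost at most $\max\{(1+\delta)\mathrm{OPT},2^{-b}\}$ in time $(mn)^{(\log(mn)/\delta)^{O(1)}}$, for any loss in Condition 1. Here $\mathrm{OPT}$ is the infimum over all solutions.*

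*(b) A $(1+\delta)$-approximation of the least number of measurements that are not matched exactly, in time $(mn)^{(1/\delta)^{O(1)}}$.*

*Proof.* Apply Theorem 1 with $N=1$ and $W=\infty$. For (b), take $p=0$ and $b=1$, and note that the cost is an integer. $\square$

## 9 Concluding Discussion

With complete tracks and a bounded depth range, robust structure and motion reduces to low-dimensional fitting at the price of a factor $1+\delta$. We end with the limits of this result.

*Exact solutions.* The factor $1+\delta$ cannot be removed in the generality of Theorem 1 unless P = NP, since rank-one approximation under the $L_1$-norm is NP-hard [25]. We have not proved hardness for each individual camera model.

*Outlier counts.* In [1], the truncated $L_2$-norm is handled by approximating it with step losses. In many views, the step loss is the harder one to approximate. It is NP-complete to decide whether a matrix is within $\epsilon$ of a rank-one matrix in every entry [26]. For that model, the number of outliers therefore has no polynomial-time multiplicative approximation unless P = NP. This is why Theorem 2 is additive.

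*The assumptions.* We do not know whether the dependence on the number of layers is necessary. Nor do we know whether truncated losses admit a polynomial-time scheme when $W/\epsilon$ is unbounded, where our bound is quasi-polynomial. Sparse visibility patterns beyond those of Section 6 are not covered.

*Running time.* The accuracy enters the exponent in Theorem 1, but only the constant in Theorem 2. It remains open whether the multiplicative guarantee can be obtained with an exponent independent of $\delta$.
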